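\documentclass[a4paper]{article}

\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[breaklinks,colorlinks=true,allcolors=black]{hyperref}

\DeclareMathOperator{\DYN}{DYN}
\DeclareMathOperator{\srv}{srv}
\DeclareMathOperator{\mov}{mov}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\step}{step}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Serve}{\textnormal{\textsc{Serve}}}
\newcommand{\Replace}{\textnormal{\textsc{Replace}}}
\newcommand{\hPhi}{\widehat\Phi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{Mixing predictions with few queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
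\maketitle

\begin{abstract}
We study algorithms for metrical task systems that consult $\ell$ predictors and compete with the best dynamic combination of them, which may change its predictor in every step. Antoniadis, Coester, Eli\'a\v{s}, Polak and Simon showed that the optimal competitive ratio is $\Theta(\ell^2)$ if all $\ell$ predictors are queried in every step. They left open whether a guarantee of this kind is possible with one query per step. We show that the same ratio $O(\ell^2)$ can be achieved with a single query every $\ell$ steps. More generally, with one query every $\tau$ steps the optimal ratio is $\Theta(\ell^2+\ell\tau)$. Our algorithm loses this factor only on the movement cost of the benchmark, and just an absolute constant on its service cost. As a consequence, the optimal competitive ratio for general metrical task systems with predictions that are correct with probability $\epsilon$ is $\Theta(1/\epsilon^2)$.
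\end{abstract}

\section{Introduction}

An online algorithm often has several sources of advice, such as models trained on different kinds of input. Classical methods come close to the best single source \citep{FRR90,BB00}. If the character of the input changes over time, however, every single source may be poor, while a solution that takes the right advice at each moment is good.

\citet{ACEPS23} studied this stronger benchmark for \emph{metrical task systems (MTS)} \citep{BLS92}, a class that includes caching, $k$-server and convex body chasing. Their main theorem gives an $O(\ell^2)$-competitive algorithm against the best unconstrained combination of $\ell$ predictors, and they prove a matching lower bound. Both bounds rest on work of \citet{BCR22,BCR23} on layered graph traversal, whose deterministic competitive ratio has since been settled by \citet{CT26}. The reduction to layered graph traversal needs the output of every predictor in every step.

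Predictions can be expensive to compute, and there are two lines of work on using fewer of them. The first has a single predictor and queries it rarely \citep{IKPP22}. For MTS, one query every $\tau$ steps loses a factor of $\Theta(\tau)$ \citep{EFKR09,SE24}. The second has $\ell$ predictors and queries one of them per step, which is called \emph{bandit access}. Here, \citet{ACEPS23} obtain a ratio close to $1$, and \citet{CE25} obtain nearly tight regret bounds. Both results need a bounded diameter and a benchmark with a limited number of switches. For the unconstrained benchmark, an early version of \citet{ACEPS23} claimed a ratio of $O(\ell^3)$ with bandit access, but its authors withdrew the claim and left the question open. We are not aware of any earlier bound in this setting that depends on $\ell$ alone.

We determine the optimal ratio against the unconstrained benchmark for one query every $\tau$ steps, for all $\ell$ and $\tau$, up to a constant factor. It turns out that bandit access is as good as full access. In fact, the number of queries in the theorem of \citet{ACEPS23} can be divided by $\ell^2$, and by no more, without changing the order of the competitive ratio.

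\subsection{Preliminaries}

\paragraph{Metrical Task Systems.} An MTS consists of a metric space $(M,d)$ of states and an initial state $s_0$. In step $t=1,\dots,T$, the algorithm sees a function $c_t\colon M\to\mathbb R_{\ge0}\cup\{\infty\}$, then picks a state $s_t$ and pays $d(s_{t-1},s_t)+c_t(s_t)$. The space may be infinite and unbounded.

\paragraph{Prediction setup.} Predictor $i\in\{1,\dots,\ell\}$ suggests the state $\varphi_{it}$ in step $t$. The tasks and the suggestions do not depend on the random choices of the algorithm. A \emph{combination} is a sequence $o=(o_0,\dots,o_T)$ with $o_0=s_0$ and $o_t=\varphi_{j_tt}$ for arbitrary indices $j_t$. We write
\[
\srv(o)=\sum_{t=1}^Tc_t(o_t),\qquad \mov(o)=\sum_{t=1}^Td(o_{t-1},o_t),
\]
and $\DYN$ for the minimum of $\srv(o)+\mov(o)$ over all combinations. An algorithm is \emph{$R$-competitive against $\DYN$} if its expected cost is at most $R\cdot\DYN$ plus a constant independent of the input sequence.

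\paragraph{Sparse access.} Let $\tau\ge1$ be an integer. An algorithm with \emph{$\tau$-sparse access} may query one predictor $i$ in each step $t$ divisible by $\tau$, and it learns only $\varphi_{it}$. It sees all tasks and may use any state of $M$. For $\tau=1$, this gives less information than the bandit access of \citet{ACEPS23}, where the queried predictor also reports its cost.

\subsection{Our results}

Our main result is the following. All hidden constants are absolute.

\begin{theorem}\label{thm:ub}
For every MTS with $\tau$-sparse access to $\ell$ predictors, there is a randomized algorithm whose expected cost is at most
\[
O(1)\cdot\srv(o)+O(\ell^2+\ell\tau)\cdot\mov(o)+O(1)
\]
for every combination $o$. In particular, it is $O(\ell^2)$-competitive against $\DYN$ whenever $\tau\le\ell$.
\end{theorem}

This strengthens Theorem~1.2 of \citet{ACEPS23} in two ways: it needs one query per $\ell$ steps instead of $\ell$ queries per step, and the factor on the service cost drops from $O(\ell^2)$ to $O(1)$. We do not optimize constants or running time.

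Our algorithm queries uniformly random predictors at fixed times. No other way of spending the same number of queries is asymptotically better.

\begin{theorem}\label{thm:lb}
For all $\ell,\tau\ge1$ there is an MTS on which every randomized algorithm making at most $T/\tau$ queries in expectation has competitive ratio $\Omega(\ell^2+\ell\tau)$ against $\DYN$. This holds even if the algorithm places its queries adaptively, may make several in one step, and learns the costs of the queried predictors.
\end{theorem}

\citet{GPSS22} introduced \emph{$\epsilon$-accurate predictions}, which are correct with probability $\epsilon$ and arbitrary otherwise, and studied them for caching and covering problems. \citet{EGPS23} treat uniform MTS in a related model. Our analysis settles the case of general MTS; the model is defined in Section~\ref{sec:eps}.

\begin{theorem}\label{thm:eps}
With $\epsilon$-accurate predictions, every MTS has a randomized algorithm that is $O(1/\epsilon^2)$-competitive against the offline optimum. For every $\epsilon\in(0,1]$ there is an MTS on which the ratio is $\Omega(1/\epsilon^2)$.
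\end{theorem}

\paragraph{Techniques.} A random query reveals the state of the benchmark with probability at least $1/\ell$, but we cannot tell when it does. It is natural to keep a short list of recent answers and to run a layered graph traversal algorithm on that list. We do so with a variant of the algorithm of \citet{BCR22}. The difficulty is that every window of recent answers occasionally misses the benchmark. Making this unlikely is not enough, since $T$ is unrelated to $\DYN$: misses keep occurring while the benchmark pays nothing.

We therefore add $O(\ell)$ \emph{anchors} to the list. Anchors approach the answers at a speed proportional to a cost that our own position incurs, so they stand still when this cost is zero. Their ancestry defines an ultrametric, in which we can discard anchors at small amortized damage. The damage of a miss is then at most $2^{O(K)}$ times our own cost, where $K^2=\Theta(\ell^2+\ell\tau)$. On the other hand, a long window can be compressed to $2\ell$ points that miss the benchmark with probability only $K^{-K}$.

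\subsection{Organization}

Section~\ref{sec:tools} collects the subroutines. We prove Theorem~\ref{thm:ub} in Section~\ref{sec:ub}, Theorem~\ref{thm:lb} in Section~\ref{sec:lb}, and Theorem~\ref{thm:eps} in Section~\ref{sec:eps}. Appendix~\ref{app:tracker} describes and analyzes our variant of the algorithm of \citet{BCR22}.

\section{Subroutines}\label{sec:tools}

\subsection{Lipschitz costs on a convex space}

Let $\Delta$ be the set of finitely supported probability distributions on $M$. We view $M$ as a subset of $\Delta$ and extend $d$ to the earth mover's distance. For $a,y\in\Delta$ and $\sigma\ge0$, let $\step_\sigma(a,y)$ be the convex combination of $a$ and $y$ at distance $\min\{\sigma,d(a,y)\}$ from $a$. Its distance from $y$ is $d(a,y)-\min\{\sigma,d(a,y)\}$.

We may assume that no $c_t$ is identically $\infty$. For $s\in M$ let
\[
g_t(s)=\inf_{s'\in M}\{c_t(s')+2d(s,s')\},
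\]
the cost of serving the task by a round trip from $s$; such greedy steps also appear in \citet{EFKR09} and \citet{ACEPS23}. Extend $g_t$ linearly to $\Delta$. It is finite, non-negative and $2$-Lipschitz, and $g_t\le c_t$ on $M$. The following rounding is standard.

\begin{observation}\label{obs:round}
A sequence $\mu_0=s_0,\mu_1,\dots,\mu_T\in\Delta$ can be converted online into a random solution of the MTS with expected cost at most $1+\sum_t\big(d(\mu_{t-1},\mu_t)+g_t(\mu_t)\big)$.
\end{observation}
\begin{proof}
Using optimal couplings, sample states $b_t\sim\mu_t$ with $\E\,d(b_{t-1},b_t)=d(\mu_{t-1},\mu_t)$. Serve task $t$ in a state $s_t$ with $c_t(s_t)+2d(b_t,s_t)\le g_t(b_t)+2^{-t}$, and apply the triangle inequality.
\end{proof}

From now on we work in $\Delta$ with the costs $g_t$. The random choices of this rounding influence nothing else.

\subsection{Tracking a small set}

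The \emph{tracker} is a deterministic procedure with an integer parameter $K\ge3$. Let $L=16K^2$. The tracker maintains a nonempty finite set $S\subseteq\Delta$, a position $\mu\in\Delta$, and a label $\Phi_a\ge0$ for each $a\in S$. Initially $S=\{s_0\}$, $\mu=s_0$ and $\Phi_{s_0}=0$. The labels define the $L$-Lipschitz function
\[
\hPhi(y)=\min_{a\in S}\{\Phi_a+L\,d(a,y)\},\qquad y\in\Delta.
\]
Each operation of the tracker reports a \emph{charge} $\gamma\ge0$. Primes denote values after the operation.

\begin{proposition}\label{prop:tracker}
The tracker supports the following operations.
\begin{itemize}
\item $\Serve(g)$, for a linear function $g\colon\Delta\to\mathbb R_{\ge0}$, leaves $S$ unchanged and returns a point $\nu$ with $d(\mu,\nu)+g(\nu)+d(\nu,\mu')\le\gamma$. It satisfies
\begin{equation}\label{eq:serve}
\Phi'_a+\gamma\le\Phi_a+8\min\{g(a),\,2^K\gamma\}\qquad\text{for all }a\in S.
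\end{equation}
The operation can also be interrupted at any charge between $0$ and its full charge. Then \eqref{eq:serve} and $d(\mu,\mu')\le\gamma$ hold with this smaller charge.
\item $\Replace(S')$, for a nonempty finite set $S'\subseteq\Delta$ and a tolerance $\xi>0$, replaces $S$ by $S'$. It satisfies $d(\mu,\mu')\le\gamma$ and
\begin{equation}\label{eq:replace}
\Phi'_b+\gamma\le\hPhi(b)+\xi\qquad\text{for all }b\in S'.
\end{equation}
\end{itemize}
A call of $\Replace$ is permitted if, at some earlier moment, $|S|\le K/2$ held, and the calls of $\Replace$ since that moment, including the present one, satisfy $\sum\lceil\log_2(|S'|+1)\rceil\le K/2$.
\end{proposition}

The proof is in Appendix~\ref{app:tracker}. The second term of the minimum in \eqref{eq:serve} is essential for us: no label can grow much unless the tracker itself is charged.

\subsection{Summarizing a list}

The next lemma uses the familiar greedy choice of disjoint balls, as in \citet{MP03}.

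\begin{lemma}\label{lem:summary}
From a list of $N\ge1$ points one can compute a list $Y$ of $2\ell$ points, its \emph{summary}, with the following property. If at least $N/(2\ell)$ entries have pairwise distances at most $r$, then each of them is within distance $2r$ of a point of $Y$.
\end{lemma}
\begin{proof}
Around each entry take the smallest closed ball containing at least $N/(2\ell)$ entries. Scan the balls by increasing radius, and select a ball if it shares no entry with a ball selected before. At most $2\ell$ balls are selected. Let $Y$ list their centers, with repetitions if needed. The ball of an entry as in the statement has radius at most $r$, and it meets a selected ball of no larger radius.
\end{proof}

\subsection{Pruning an ultrametric}

Let $\theta$ be an ultrametric on a finite set $B$, where distinct elements may have distance $0$. For nonempty $A\subseteq B$, let $N_A(r)$ be the number of classes of the equivalence relation $\theta(a,b)\le r$ on $A$, and let
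\[
\len(A)=\int_0^\infty(N_A(r)-1)\,dr.
\]
Adding $a$ to $A$ creates a new class exactly for $r<\theta(a,A):=\min_{b\in A}\theta(a,b)$. Hence
\begin{equation}\label{eq:len}
\len(A\cup\{a\})=\len(A)+\theta(a,A).
\end{equation}
We discard elements by the harmonic rule, known from weighted caching \citep{RS89}. As in the frequent items algorithm of \citet{MG82}, the total amount removed is many times the loss of any one element.

\begin{lemma}\label{lem:prune}
If $|B|=6\ell$, there are a number $H\ge0$ and a random set $A\subseteq B$ of size $4\ell$ such that
\[
\E\len(A)\le\len(B)-4\ell H\qquad\text{and}\qquad\E\,\theta(a,A)\le H\quad\text{for all }a\in B.
\]
\end{lemma}
\begin{proof}
Start with $Q=B$ and remove one element in each of $2\ell$ rounds. In a round, let $r_b=\theta(b,Q\setminus\{b\})$ for $b\in Q$. If some $r_b$ is $0$, remove that $b$ and put $\eta=0$. Otherwise put $\eta=(\sum_{b\in Q}1/r_b)^{-1}$ and remove a random element, choosing $b$ with probability $\eta/r_b$.

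Condition on $Q$. By \eqref{eq:len}, $\len(Q)$ decreases in expectation by $|Q|\eta\ge4\ell\eta$. Given $a\in B$, fix an element $b\in Q$ nearest to $a$. The distance $\theta(a,Q)$ changes only if $b$ is removed, and then it grows by at most $r_b$. So it grows by at most $\eta$ in expectation. Let $H$ be the expected sum of $\eta$ over all rounds.
\end{proof}

\section{Sparse access to predictors}\label{sec:ub}

\subsection{The algorithm}

Set
\[
K=\max\{10^4,\,16\ell,\,\lceil\sqrt{\ell\tau}\rceil\},\qquad m=\lceil8\ln K\rceil,\qquad L=16K^2,\qquad\Lambda=25L.
\]
Then $L=O(\ell^2+\ell\tau)$, and $K\ge10^4$ implies
\begin{equation}\label{eq:params}
m\le K,\qquad(m+1)\lceil2\log_2K\rceil\le K/2,\qquad24\Lambda K^4(2/K)^K\le1/2.
\end{equation}

In every step divisible by $\tau$ we query a uniformly random predictor, and we call its answer a \emph{hint}. A \emph{block} consists of $\ell\tau$ steps, a \emph{phase} of $m$ blocks, and an \emph{epoch} of $K$ phases. So a block contains $\ell$ hints, and an epoch has at most $K^4$ steps. For the analysis, we complete the last epoch with zero tasks during which the predictors do not move.

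We maintain a set $B$ of $6\ell$ \emph{anchors}, each located at a point of $\Delta$, and an ultrametric $\theta$ on $B$. Several anchors may share a location. As an argument of $d$ or of the tracker, an anchor stands for its location. Initially all anchors are at $s_0$ and $\theta=0$. At the start of each epoch, the tracker's set is $B$ and we are at the tracker's position. Algorithm~\ref{alg:main} describes one epoch. Each of the $Km+1$ calls of $\Replace$ in epoch $e$ uses the tolerance $\xi=2^{-e}/(Km+1)$.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{\textsc{SparseCombine}, one epoch}\label{alg:main}
$\bar\mu:=$ position of the tracker\;
\ForEach{step $t$ of the epoch}{
  $\nu_t:=\Serve(g_t)$\;
  serve $g_t$ at $\mu_t\in\{\bar\mu,\nu_t\}$, chosen by the doubling rule\;
  \lIf{$\tau$ divides $t$}{obtain a hint}
  \lIf{a phase ends}{$\Replace(B\cup\text{summary of the hints of the phase})$}
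  \lElseIf{a block ends}{$\Replace(S\cup\text{hints of the block})$}
}
$u:=\sum_tg_t(\bar\mu)$, summed over the epoch; \ $\sigma:=2^Ku$\;
\If{the total charge of the calls of $\Serve$ in this epoch exceeds $u$}{
  rewind the tracker to a moment of the epoch at which this total was $u$\;
}
$Y:=$ summary of the hints of the epoch\;\nllabel{line:Y}
\ForEach{entry $y$ of $Y$}{
  choose $\pi(y)\in B$ such that $b_y:=\step_\sigma(\pi(y),y)$ minimizes $\hPhi(b_y)+\Lambda d(b_y,y)$\;
  create an anchor at $b_y$ with parent $\pi(y)$\;
}
sample $A\subseteq B$ by Lemma~\ref{lem:prune}, using fresh randomness\;
\lForEach{$a\in A$}{create an anchor at $a$ with parent $a$}
$B':=$ the $6\ell$ anchors just created\;
$\theta'(a,b):=\sigma+\theta(\text{parent of }a,\text{parent of }b)$ for distinct $a,b\in B'$\;
$\Replace(B')$; \ $(B,\theta):=(B',\theta')$; \ move to the position of the tracker\;
\end{algorithm2e}

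The \emph{doubling rule} is the usual strategy for the cow-path problem \citep{BCR93}. It chooses between two trajectories starting at $\bar\mu$: one stays there, and the other visits the points $\nu_t$. It begins with the first. In step $t$ it switches if the cost of its current trajectory in this epoch, including step $t$, is more than twice that of the other.

\emph{Rewinding} restores an earlier internal state of the tracker, interrupting a call of $\Serve$ if necessary, and discards all later operations. Its purpose is to bound the growth of the labels in terms of $u$, which does not depend on the hints of the current epoch.

All calls of $\Replace$ are permitted. At the start of a phase $|S|\le8\ell\le K/2$, and at most $m+1$ calls occur before the next phase starts. Each has $|S'|+1\le(8+m)\ell+1\le K^2$, so \eqref{eq:params} gives the required bound.

\subsection{Analysis}

Let $\gamma_e$ be the total charge of the operations of epoch $e$ that are not discarded. Let $u_e$, $\sigma_e$ and $H_e$ be the values of $u$, $\sigma$ and the number $H$ of Lemma~\ref{lem:prune} in that epoch. Since the tasks are fixed in advance, these three numbers are determined by the random choices made \emph{before} epoch $e$. We first relate our cost to the charges.

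\begin{lemma}\label{lem:real}
The cost of Algorithm~\ref{alg:main} in epoch $e$ is at most $13\gamma_e$. Moreover, $u_e\le2K^4\gamma_e$.
\end{lemma}
\begin{proof}
Let $G$ be the cost of the trajectory $(\nu_t)$ over the whole epoch. If the tracker is rewound, then $\gamma_e\ge u_e$. Otherwise $\gamma_e\ge G$, and each of the at most $K^4$ steps satisfies $g_t(\bar\mu)\le g_t(\nu_t)+2d(\bar\mu,\nu_t)\le2G$. This proves the second claim, and also that $v:=\min\{u_e,G\}\le\gamma_e$.

Let $v_t$ be the smaller of the costs of the two trajectories up to step $t$. The trajectory followed in step $t$ has cost at most $2v_t$ up to that step. Hence a maximal interval without a switch, ending in step $t$, costs at most $4v_t$, including the trips from and back to $\bar\mu$. If consecutive switches occur in steps $t<t'$, then $v_{t'}$ is the cost of the trajectory abandoned in step $t$, so $v_{t'}>2v_t$. Thus the values $v_t$ at the switches sum to at most $2v$, and all intervals together cost at most $4(2v+v)=12v$. The final move from $\bar\mu$ to the tracker's position costs at most $\gamma_e$.
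\end{proof}

Next we bound the damage caused by discarding anchors.

\begin{lemma}\label{lem:anchors}
At all times, $\theta$ is an ultrametric and $d(a,b)\le2\theta(a,b)$ for $a,b\in B$. Moreover, $\sum_e\E H_e\le3\sum_e\E\sigma_e$.
\end{lemma}
\begin{proof}
The ultrametric inequality passes from $\theta$ to $\theta'$. So does the bound on $d$, because each new anchor is within distance $\sigma_e$ of its parent.

Let $P\subseteq B$ be the set of parents in epoch $e$. We have $N_{B'}(r)=6\ell$ for $r<\sigma_e$, and $N_{B'}(r)=N_P(r-\sigma_e)$ for $r\ge\sigma_e$. With \eqref{eq:len}, this gives
\[
\len(B')\le6\ell\sigma_e+\len(P)\le6\ell\sigma_e+\len(A)+\sum_{y\in Y}\theta(\pi(y),A).
\]
Condition on the history before the epoch. Then $A$ is independent of the $2\ell$ anchors $\pi(y)$, so Lemma~\ref{lem:prune} yields
\[
\E\len(B')\le\len(B)+6\ell\sigma_e-4\ell H_e+2\ell H_e.
\]
Take expectations and sum over the epochs, using that $\len$ is non-negative and initially $0$.
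\end{proof}

Now fix a combination $o$ of finite cost, with indices $j_t$. The query in step $t$ is a \emph{hit} if it goes to predictor $j_t$, in which case the hint is $o_t$. Call an interval of $n$ blocks \emph{good} if it contains at least $n/2$ hits, and \emph{bad} otherwise.

\begin{observation}\label{obs:good}
A block contains a hit with probability at least $1/2$. A phase is bad with probability at most $1/K$, and an epoch with probability at most $K^{-K}$. If $o$ moves a total distance $r$ during a good interval, then the summary of its hints contains a point within distance $3r$ of all states of $o$ in the interval and of the state just before it.
\end{observation}
\begin{proof}
We have $(1-1/\ell)^\ell\le1/2$. The expected number of hits in $n$ blocks is at least $n$, so by the Chernoff bound they form a bad interval with probability at most $\exp(-n/8)$. Take $n=m$ and $n=Km$. For the last claim, apply Lemma~\ref{lem:summary} to the hits among the $n\ell$ hints.
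\end{proof}

In the next two lemmas we fix an epoch $e$, and all expectations are conditioned on the history before it. Let $\srv_e$ and $\mov_e$ be the costs of $o$ in the epoch. Let $o^-$ be its state just before the epoch and $o^+$ its state at the end. We write $\Phi_a$ for the labels at the start of the epoch. We write $\hPhi$ for the tracker's function in Line~\ref{line:Y}, that is, after any rewinding, and $\tilde\gamma$ for the part of $\gamma_e$ charged before that line.

\begin{lemma}\label{lem:excursion}
Let $a\in B$ and $\rho=d(a,o^-)$. Then
\[
\E\big[\hPhi(a)+\tilde\gamma\big]\le\Phi_a+8\srv_e+29L\mov_e+12L\min\{\sigma_e,\rho\}+Km\xi.
\]
\end{lemma}
\begin{proof}
Consider a path through the main loop that starts at $a$, always lies in the current set $S$, and moves only at calls of $\Replace$. Let $y_t$ be its point during $\Serve(g_t)$, and let $Z$ be its total length. Sum \eqref{eq:serve} and \eqref{eq:replace} along the path, over the operations that are not discarded. The point reached is within distance $Z$ of $a$, so
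\[
\hPhi(a)+\tilde\gamma\le\Phi_a+X+Km\xi,\qquad\text{where }X=8\sum_tg_t(y_t)+2LZ.
\]
Since $B\subseteq S$ throughout the loop, we may also use the path that stays at $a$. For it we take the second term of the minimum in \eqref{eq:serve}. The retained calls of $\Serve$ have total charge at most $u_e$, so the same inequality holds with $8\sigma_e$ in place of $X$. As $\sigma_e$ is fixed by the conditioning, $\E\min\{X,8\sigma_e\}\le\min\{\E X,8\sigma_e\}$. It therefore suffices to find a path with
\begin{equation}\label{eq:X}
\E X\le8\srv_e+29L\mov_e+12L\rho.
\end{equation}

The path is as follows. At the end of a block that does not end a phase, it moves to the last hit of that block, if there is one. At the end of a good phase it moves to the summary point given by Observation~\ref{obs:good}. At the end of a bad phase it returns to $a$.

Let $r_0=\rho$, and let $r_j$ be the distance between the path and $o$ after phase $j$. Let $d_j$ be the distance moved by $o$ in phase $j$. Then $r_j\le3d_j$ if the phase is good, and $r_j\le\rho+\mov_e$ otherwise. The expected number of bad phases is at most $1$, so
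\[
\E\sum_{j=0}^Kr_j\le2\rho+4\mov_e.
\]
In phase $j$ the path visits states of $o$ in chronological order before its final move, so it travels at most $r_{j-1}+d_j+r_j$. Hence $\E Z\le4\rho+9\mov_e$.

Now let $t$ lie in block $i$ of phase $j$. If an earlier block of the phase contains a hit, then $d(y_t,o_t)$ is at most the distance moved by $o$ since the last such hit. Otherwise it is at most $r_{j-1}$ plus the distance moved by $o$ in the phase so far. The term $r_{j-1}$ is independent of the hits of phase $j$, and it appears with probability at most $2^{-(i-1)}$. A move of $o$ in block $i'\le i$ appears only if the blocks strictly between $i'$ and $i$ contain no hit. So it appears in at most $1+1+\frac12+\frac14+\dots=3$ blocks in expectation. A block has $\ell\tau\le K^2$ steps, and therefore
\[
\E\sum_td(y_t,o_t)\le K^2\sum_{j=1}^K(2\,\E r_{j-1}+3d_j)\le K^2(4\rho+11\mov_e).
\]
Finally, $g_t(y_t)\le c_t(o_t)+2d(y_t,o_t)$ and $L=16K^2$ give
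\[
\E X\le8\srv_e+L(4\rho+11\mov_e)+2L(4\rho+9\mov_e),
\]
which is \eqref{eq:X}.
\end{proof}

The term $12L\min\{\sigma_e,\rho\}$ is paid for by the progress of the anchors towards $o$. To see this, define the potential before and after the epoch by
\[
\Psi_{e-1}=\min_{a\in B}\{\Phi_a+\Lambda d(a,o^-)\},\qquad
\Psi_e=\min_{b\in B'}\{\Phi'_b+\Lambda d(b,o^+)\},
\]
where $\Phi'$ denotes the labels at the end of the epoch.

\begin{lemma}\label{lem:potential}
We have
\[
\E[\Psi_e+\gamma_e]\le\Psi_{e-1}+8\srv_e+179L\mov_e+4\Lambda K^{-K}H_e+2^{-e}.
\]
\end{lemma}
\begin{proof}
Let $a$ attain the minimum in $\Psi_{e-1}$, and let $\rho=d(a,o^-)$. Applying \eqref{eq:replace} to the last call of the epoch gives
\[
\Psi_e+\gamma_e\le V+\tilde\gamma+\xi,\qquad\text{where }V=\min_{b\in B'}\{\hPhi(b)+\Lambda d(b,o^+)\}.
\]

Suppose that the epoch is good. Then some $y\in Y$ is within distance $3\mov_e$ of both $o^-$ and $o^+$. The anchor $a$ was a candidate for $\pi(y)$, and $\hPhi$ is $L$-Lipschitz. Since $\Lambda-L=24L$, we get
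\[
\hPhi(b_y)+\Lambda d(b_y,y)\le\hPhi(a)+\psi(d(a,y)),\qquad\text{where }\psi(r)=\Lambda r-24L\min\{\sigma_e,r\}.
\]
The function $\psi$ is $\Lambda$-Lipschitz, so
\[
V\le\hPhi(a)+\Lambda\rho+6\Lambda\mov_e-24L\min\{\sigma_e,\rho\}.
\]

Suppose that the epoch is bad. By Lemma~\ref{lem:anchors}, some element of $A$ is within distance $2\theta(a,A)$ of $a$, and $B'$ has an anchor at its location. Since $L\le\Lambda$,
\[
V\le\hPhi(a)+\Lambda\rho+\Lambda\mov_e+4\Lambda\,\theta(a,A).
\]

The epoch is bad with probability at most $K^{-K}\le1/2$, independently of $A$. By Lemma~\ref{lem:prune},
\[
\E V\le\E\hPhi(a)+\Lambda\rho+6\Lambda\mov_e-12L\min\{\sigma_e,\rho\}+4\Lambda K^{-K}H_e.
\]
Add $\E\tilde\gamma+\xi$ and apply Lemma~\ref{lem:excursion}. The terms $12L\min\{\sigma_e,\rho\}$ cancel, and $29L+6\Lambda=179L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $\Gamma=\sum_e\E\gamma_e$. This is finite, because on a fixed input the random choices of Algorithm~\ref{alg:main} have finitely many outcomes. By Lemmas~\ref{lem:anchors} and~\ref{lem:real},
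\[
\sum_e\E H_e\le3\cdot2^K\sum_e\E u_e\le6K^42^K\,\Gamma.
\]
Take expectations in Lemma~\ref{lem:potential} and sum over the epochs. The potential is non-negative and $\Psi_0=0$, so
\[
\Gamma\le8\srv(o)+179L\mov(o)+24\Lambda K^4(2/K)^K\,\Gamma+1.
\]
By \eqref{eq:params}, this implies $\Gamma\le16\srv(o)+358L\mov(o)+2$. By Lemma~\ref{lem:real} and Observation~\ref{obs:round}, the expected cost on the original MTS is at most $13\Gamma+1$. The algorithm does not depend on $o$, and $L=O(\ell^2+\ell\tau)$.
\end{proof}

\section{Hardness for sparse access}\label{sec:lb}

We use a hidden string that is revealed one bit at a time, as in the advice lower bound of \citet{EFKR09}. In addition, we hide the useful predictor at a new random index in each step.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Theorem~1.3 of \citet{ACEPS23}, there is an MTS on which every randomized algorithm has ratio $\Omega(\ell^2)$ against $\DYN$, even if it sees all predictors in all steps. So it suffices to prove a bound of $\Omega(\ell\tau)$ for $\ell\tau\ge8$.

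Let $n=\lfloor\ell\tau/8\rfloor$ and $M=\{0,1\}^n\cup\{\bot\}$, with all distances equal to $1$. The input consists of $N$ rounds of $n$ steps. For each round, draw $v\in\{0,1\}^n$ uniformly at random. The $i$th task of the round costs $0$ on strings that agree with $v$ in the first $i$ bits, and $\infty$ on all other states. In each step $t$, an independent uniformly random predictor $j_t$ suggests $v$, and the others suggest $\bot$. Then $\DYN\le N$.

Let $Q_t$ be the number of distinct predictors queried in step $t$. As long as $j_t$ has not been found, each of the first $\lfloor\ell/2\rfloor$ queries of the step finds it with probability at most $2/\ell$. Also, $\Pr[Q_t>\ell/2]\le2\,\E Q_t/\ell$. So $j_t$ is found with probability at most $4\,\E Q_t/\ell$. The expected number of rounds with a successful query is therefore at most $4nN/(\ell\tau)\le N/2$.

An unsuccessful query returns the state $\bot$ and the cost $\infty$. If no query of a round has succeeded before its $i$th step, the bit $v_i$ is thus still uniform given all that the algorithm has seen. In that case the algorithm must move in this step with probability at least $1/2$. Its expected cost is at least $(N/2)(n/2)$, and letting $N\to\infty$ shows that its ratio is at least $n/4$.
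\end{proof}

\section{Implications for \texorpdfstring{$\epsilon$}{epsilon}-accurate predictions}\label{sec:eps}

For MTS, the model of \citet{GPSS22} reads as follows. An instance and an optimal offline solution $o$ are fixed. In each step $t$, an independent coin comes up heads with probability $\epsilon$. On heads, the prediction is $o_t$. On tails, it is chosen by a possibly randomized adversary who knows the instance, $o$ and the coins so far, but not the random bits of the algorithm. The algorithm does not see the coins.

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Fix the random bits of the adversary. Run Algorithm~\ref{alg:main} with $\ell=\lceil1/\epsilon\rceil$ and $\tau=1$, using the predictions as hints, and call a step a hit if its coin shows heads. The analysis in Section~\ref{sec:ub} used three properties of the hints. A hit in step $t$ yields $o_t$. Each hint is a hit with probability at least $1/\ell$, independently of the past. The hints do not depend on the randomness of pruning and rounding. All three hold here, so the ratio against $o$ is $O(1/\epsilon^2)$.

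For the lower bound, let $w=\lfloor1/\epsilon\rfloor$. \citet[Section~3.6]{BCR23} show that there is a metric space in which every randomized algorithm for chasing sets of at most $w$ points has ratio $\Omega(w^2)$. This is an MTS whose tasks cost $0$ on the requested set and $\infty$ elsewhere. A uniformly random point of the requested set equals $o_t$ with probability at least $\epsilon$. So the adversary can choose its answers on tails to make each prediction uniform on the requested set, independently of the past. An algorithm can generate such predictions by itself, and hence they do not improve its ratio.
\end{proof}

\appendix

\section{Algorithm for tracking a small set}\label{app:tracker}

We prove Proposition~\ref{prop:tracker}. The dynamics and the potential, including the depth-dependent weights, the shifts and the damping, are those of \citet{BCR22}. We differ in two points: service costs do not lengthen the tree, and new points start without mass. This separates the guarantees for service and movement, in the spirit of the refined bounds of \citet{BCLL21} for fixed trees. The proposition does not follow from the statements in these papers, so we give a full proof.

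\subsection{The tree and the labels}

The tracker stores a rooted tree in which every internal node has two children. Between operations, its leaves are the points of $S$. A node $v$ other than the root $r$ has a parent $p(v)$ and an edge to it of length $w_v>0$. The tree distance between two leaves is always at least their distance in $\Delta$. The depth $h_v$ of every node is at most $K$, as we verify at the end.

The tracker also stores a probability distribution $x$ on the leaves. Let $x_v$ be the mass below $v$, and put
\[
z_v=x_v+2^{-h_v}\in[2^{-K},2],\qquad\alpha_v=2K-h_v\in[K,2K].
\]
Then $z_r=2$, and at an internal node $z_v$ is the sum of the values of its children. The position and the labels are
\[
\mu=\sum_{a\text{ leaf}}x_a\cdot a,\qquad
\Phi_a=4K\sum_{v\ne r}w_vx_v+16K^2\sum_{v\in P(a)}\frac{w_v}{\alpha_v}\ln\frac2{z_v},
\]
where $P(a)$ is the set of non-root nodes on the path from $r$ to $a$. The labels are non-negative. Initially the tree is the single node $s_0$.

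Changing $x$ to $\tilde x$ by transport along the tree costs $\sum_{v\ne r}w_v|x_v-\tilde x_v|$. By convexity of the earth mover's distance, $\mu$ moves by at most this amount.

\subsection{The dynamics}

Suppose that each leaf $a$ is given a number $f_a\ge0$. View the edge above $v$ as having conductance $\alpha_vz_v/w_v$. Let $\lambda$ be the harmonic extension of $f$: it equals $f$ on the leaves, and at each internal node, including the root, it is the conductance-weighted average of its values at the neighbors. It is unique, non-negative, and smooth in $(z,f)$ as long as $z>0$. We let $x$ evolve by
\begin{equation}\label{eq:ode}
\dot x_v=\frac{\alpha_vz_v}{w_v}\,(\lambda_{p(v)}-\lambda_v)\qquad(v\ne r).
\end{equation}
Since $\lambda$ is harmonic, mass is conserved at every internal node. Let $\omega=\sum_{v\ne r}w_v|\dot x_v|$, an upper bound on the speed of $\mu$.

\begin{lemma}\label{lem:drift}
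Under \eqref{eq:ode}, every leaf $a$ satisfies
\[
\dot\Phi_a+\omega\le16K^2f_a-2K^2\sum_{b\text{ leaf}}z_bf_b.
\]
\end{lemma}
\begin{proof}
If the tree is a single node, the left side is $0$ and the right side is $12K^2f_a$. Otherwise, let $I=\sum_{v\text{ internal}}z_v\lambda_v$ and $J=\sum_{b\text{ leaf}}z_bf_b$. Grouping the edges by their upper endpoints gives
\begin{align*}
\sum_{v\ne r}w_v\dot x_v
&=\sum_{v\text{ internal}}(\alpha_v-1)z_v\lambda_v-\sum_{v\ne r}\alpha_vz_v\lambda_v\\
&=4K\lambda_r-I-\sum_{b\text{ leaf}}\alpha_bz_bf_b\;\le\;4K\lambda_r-I-KJ.
\end{align*}
The second sum in $\Phi_a$ has derivative $-\sum_{v\in P(a)}(\lambda_{p(v)}-\lambda_v)=f_a-\lambda_r$. Hence
\[
\dot\Phi_a\le16K^2f_a-4KI-4K^2J.
\]
Since $\lambda\ge0$, we also have $\omega\le2K\sum_{v\ne r}z_v(\lambda_{p(v)}+\lambda_v)\le4KI+2KJ$. Add the two inequalities.
\end{proof}

\subsection{The operations}

\begin{proof}[Proof of Proposition~\ref{prop:tracker}]
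\emph{Serving.} For $\Serve(g)$, run \eqref{eq:ode} for one unit of time with
\[
f_a=\frac{g(a)\max\{x_a,0\}}{2K^2z_a}.
\]
The vector field is locally Lipschitz where $z>0$, and a leaf with $x_a\le0$ has $\dot x_a\ge0$. So the solution remains a probability distribution and exists for the whole time interval. We have $2K^2\sum_bz_bf_b=g(\mu)$. Using $x_a\le z_a$, $z_a\ge2^{-K}$ and $g(a)x_a\le g(\mu)$, Lemma~\ref{lem:drift} gives
\[
\dot\Phi_a+\omega+g(\mu)\le\frac{8g(a)x_a}{z_a}\le8\min\{g(a),\,2^Kg(\mu)\}.
\]
The charge is the integral of $\omega+g(\mu)$, which grows continuously from $0$. Integrating up to any time in $[0,1]$ proves \eqref{eq:serve} and $d(\mu,\mu')\le\gamma$, also for an interrupted call. For a complete call, let $\nu$ minimize $g$ along the trajectory of $\mu$. Then $g(\nu)\le\int_0^1g(\mu)$ and $d(\mu,\nu)+d(\nu,\mu')\le\int_0^1\omega$.

\emph{Deleting a leaf.} We need an auxiliary operation that deletes a leaf $b$ from a tree with at least two leaves. Run \eqref{eq:ode} with $f_b=1$ and $f_a=0$ for $a\ne b$ until $x_b=0$, and charge the integral of $\omega$. The other leaves do not lose mass. By Lemma~\ref{lem:drift}, each of them satisfies $\dot\Phi_a+\omega\le-2K^22^{-K}$. Labels are non-negative, so the process ends in finite time, and every label $\Phi_a$ with $a\ne b$ drops by at least the charge.

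Let $v$ be the parent of $b$ and $c$ its sibling. Remove $b$. If $v$ is the root, remove it as well and make $c$ the root. Otherwise merge the edges above $c$ and $v$ into one of length $w_c+w_v$. Distances between the remaining leaves do not change. As $x_b=0$ and $x_c=x_v$, the first sum in the labels does not increase. Nodes in the subtree of $c$ lose one unit of depth, so their values $\alpha$ and $z$ increase, and $c$ takes over the old values of $v$. Thus the second sum does not increase either.

\emph{Replacing the set.} For $\Replace(S')$, assign each $b\in S'$ to a leaf $a\in S$ attaining the minimum in $\hPhi(b)$. If $n\ge1$ points are assigned to $a$, turn $a$ into the root of a binary tree with $n+1$ leaves and height $\lceil\log_2(n+1)\rceil$. One leaf is a copy of $a$ and receives all its mass. The others are new leaves for the assigned points and have mass $0$. The edge above a new leaf $b$ has length $d(a,b)+\eta$, and all other new edges have length $\eta$, for a small $\eta>0$.

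The position does not change, and tree distances still dominate $d$ by the triangle inequality. If $\eta$ is small enough, each new leaf $b$ has label at most
\[
\Phi_a+16K^2\cdot\frac{d(a,b)}K\cdot\ln2^{K+1}+\xi\le\Phi_a+L\,d(a,b)+\xi=\hPhi(b)+\xi,
\]
because $(K+1)\ln2\le K$ for $K\ge3$. Now delete the remaining old leaves and the copies one by one, and let $\gamma$ be the sum of the charges of these deletions. This gives \eqref{eq:replace} and $d(\mu,\mu')\le\gamma$.

\emph{Depth.} Between operations the tree has $|S|$ leaves, so its height is less than $|S|$. During a call of $\Replace$ the height increases by at most $\lceil\log_2(|S'|+1)\rceil$, and $\Serve$ does not change it. If all calls are permitted, the height therefore never exceeds $K$.
\end{proof}

\end{document}
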